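\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DC}[1]{\Delta^{C}_{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title[Optimal Jacobian--Vector Complexity]{Optimal Jacobian--Vector Complexity
for Convex-Composite Optimization with Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

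\begin{abstract}
We determine, up to absolute constants, the dimension-free number of
Jacobian--vector products needed to find an approximately stationary point of
$h(c(x))+g(x)$. Here $h$ is convex and Lipschitz, $c$ and its Jacobian are
Lipschitz, $g$ is closed, proper, and convex, norms are Euclidean, and a bound on
the initial optimality gap is given. For small $\eps$, the number is of order
$\eps^{-5/2}$ when stationarity is measured by the value of the Gauss--Newton
subproblem of unit radius. It is of order $\eps^{-3}$ when stationarity is
measured by the prox-linear step. The lower bounds hold for all randomized
algorithms, even when $h$ and $g$ are completely known.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of finding an approximately stationary point of the
convex-composite problem
\begin{equation}\tag{$\mathcal P$}\label{P}
  \underset{x\in\R^n}{\text{minimize}}\quad f(x):=h(c(x))+g(x),
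\end{equation}
with $h:\R^m\to\R$ convex, $c:\R^n\to\R^m$ continuously differentiable, and $g$
closed, proper, and convex. The line search and trust-region methods of Burke and
Engle \cite{BE}, which build on \cite{Burke}, are organized around the
Gauss--Newton subproblem
\begin{equation}\label{eq:sub}
  \DC\delta f(x):=\inf_{\norm d\le\delta}\Delta f(x;d),\qquad
  \Delta f(x;d):=h(c(x)+\nabla c(x)d)+g(x+d)-f(x).
\end{equation}
It supplies both their steps and their measure of stationarity, $|\DC1f(x)|$.
They allow it to be solved to a fixed relative accuracy by an inner iteration. In
large problems such an iteration sees the Jacobian only through products
$\nabla c(x)v$ and $\nabla c(x)^\top w$. We ask how many of these products any
method must use in total.

Suppose that $h$, $c$, and $\nabla c$ have Euclidean Lipschitz constants $L_h$,
$L_c$, and $L_{\nabla c}$, and that the initial optimality gap is at most $D$. Set
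\[
  \ell:=L_hL_{\nabla c},\qquad K:=L_hL_c .
\]
Let $\delta\ge\eps/\ell$, and let $\eps\delta$ be small in terms of $\ell$, $K$,
and $D$. Theorem \ref{thm:main} shows that the number of products needed to reach
$|\DC\delta f(x)|\le\eps\delta$, in the worst case over all dimensions, is within
absolute constant factors of
\begin{equation}\label{eq:Lambda}
  \Lambda(\eps,\delta):=\frac{\ell D}{\eps^2}\cdot\frac{K}{\sqrt{\ell\eps\delta}} .
\end{equation}
The radius $\delta=1$ used in \cite{BE} gives the order $\eps^{-5/2}$. The radius
$\delta=\eps/\ell$ corresponds to the prox-linear measure and gives $\eps^{-3}$.
The lower bound holds for all randomized algorithms, with $g=0$ and with $h$ a
multiple of the known function $(s,y)\mapsto s+\norm y$.

The first factor in \eqref{eq:Lambda} counts subproblems and is well understood.
Cartis, Gould, and Toint \cite{CGT} proved an $O(\eps^{-2})$ bound on the number
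of evaluations of $c$ and its full Jacobian when $g=0$. Carmon, Duchi, Hinder, and
Sidford \cite{CDHS} showed that this order is already necessary for smooth
problems. Recent lower bounds of the same order cover Gauss--Newton methods for
nonlinear systems \cite{YG} and additive composite problems with higher-order
smoothness \cite{Barrier}. For the total number of products, Drusvyatskiy and
Paquette \cite{DP} obtained the upper bound $K\ell D\eps^{-3}$, up to a logarithm,
in the prox-linear measure. Our result shows that, apart from the logarithm, this
is optimal in every parameter. Upper bounds of order $\eps^{-5/2}$, up to
logarithms, are known for nonconvex-concave saddle problems \cite{KM,LJJ,OLR}. The
upper bound given here is a short variant of those smoothing arguments. The
contribution of the paper is the lower bound, which to our knowledge is new for
\eqref{P} in both measures.

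Our starting point is the device of inserting a long linear path between
consecutive stages of the hard function of \cite{CDHS}. It has been used for
distributed problems \cite{SH}, nonconvex-strongly-concave problems
\cite{LTZJ,ZYGKH}, and affinely constrained problems \cite{LLX}. Those bounds are
expressed through a condition number, which the present class does not have, and
two obstacles appear. First, adding a vector of norm $\eps\delta/L_h$ to $c$
changes $\Delta f$ by at most $2\eps\delta$. The measure therefore overlooks small
violations along a path, and a method might stop without crossing it. We prevent
this by a tension that persists after the path has been crossed. Second, all
multipliers have norm at most $L_h$, so only a limited number of paths can carry
tension at once. We release it after every $\kappa\approx\ell\delta/\eps$ paths.
Holding $\kappa$ paths of length $N$ at tension $\eps$ requires
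$\eps N\sqrt\kappa\lesssim K$, which explains the second factor in
\eqref{eq:Lambda}.

\section{Notation}

Vectors carry the Euclidean norm and matrices the induced norm. The $m\times n$
Jacobian of $c$ is $\nabla c(x)$. For $x\in\dom g$ we write, as in \cite{BE},
\[
  \partial f(x):=\nabla c(x)^\top\partial h(c(x))+\partial g(x).
\]
Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say
otherwise.

The Moreau envelope of $h$ with parameter $\mu>0$ is
$h_\mu(y):=\min_z\{h(z)+\norm{z-y}^2/(2\mu)\}$. If $h$ is convex and
$L_h$-Lipschitz, then so is $h_\mu$, its gradient is $\mu^{-1}$-Lipschitz, and
\begin{equation}\label{eq:moreau}
  h-\tfrac12\mu L_h^2\le h_\mu\le h
\end{equation}
(see \cite[Chapters 6 and 10]{Beck}). We also use the standard estimate for FISTA
\cite[Theorem 10.34]{Beck}. Let $F$ be the sum of a convex function with
$L$-Lipschitz gradient and a closed, proper, convex function, and let $d^*$
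minimize $F$. Then $J\ge1$ iterations from the origin with step size $1/L$ produce
a point $d$ with
\begin{equation}\label{eq:fista}
  F(d)-F(d^*)\le 2L\norm{d^*}^2/(J+1)^2 .
\end{equation}

\section{Properties of Approximately Stationary Points}

Fix positive numbers $L_h$, $L_c$, $L_{\nabla c}$, and $D$. An \emph{instance}
consists of dimensions $n$ and $m$, functions $h$, $c$, and $g$ as in \eqref{P},
and a point $x^0\in\dom g$, subject to the following.

\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
\item[A1:] $h$ is $L_h$-Lipschitz on $\R^m$.
\item[A2:] $c$ is $L_c$-Lipschitz and $\nabla c$ is $L_{\nabla c}$-Lipschitz on $\R^n$.
\item[A3:] $f(x^0)-\inf f\le D$.
\end{itemize}

\begin{definition}
A point $x\in\dom g$ is \emph{$(\eps,\delta)$-stationary} if
$|\DC\delta f(x)|\le\eps\delta$. The \emph{prox-linear step} $d(x)$ is the
minimizer of $\Delta f(x;d)+\frac\ell2\norm d^2$, and $\cG(x):=-\ell\,d(x)$.
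\end{definition}

The norm of $\cG$ is the measure used in \cite{DP}.

\begin{lemma}\label{lem:measure}
Let $x\in\dom g$.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is $(\eps,\delta)$-stationary and $\delta'\ge\delta$, then $x$ is
$(\eps,\delta')$-stationary.
\item If $\partial f(x)$ contains a vector of norm at most $\eps$, then $x$ is
$(\eps,\delta)$-stationary for all $\delta>0$.
\item If $x$ is $(\eps,\eps/\ell)$-stationary, then $\norm{\cG(x)}\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Delta f(x;\cdot)$ is convex and vanishes at the origin. Hence
$\Delta f(x;td)\le t\Delta f(x;d)$ for $t\in(0,1]$, which gives (a). Part (b)
holds because $\Delta f(x;d)\ge\ip vd$ for $v\in\partial f(x)$. For (c), let
$d=d(x)$ and $\delta=\eps/\ell$. Since $-\ell d$ is a subgradient of
$\Delta f(x;\cdot)$ at $d$, we have $\Delta f(x;d)\le-\ell\norm d^2$. If
$\norm d>\delta$, then scaling $d$ to length $\delta$ gives
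$\DC\delta f(x)\le-\ell\delta\norm d<-\eps\delta$, a contradiction.
\end{proof}

\begin{definition}
A \emph{call} submits $(x,v,w)\in\R^n\times\R^n\times\R^m$ and receives
\[
  c(x),\qquad \nabla c(x)v,\qquad \nabla c(x)^\top w .
\]
An \emph{algorithm} knows the constants and all of the instance except $c$. Each
call, and the output, is an arbitrary measurable function of a random seed and the
earlier answers. We write $\cN(\eps,\delta)$ for the least number of calls within
which some algorithm outputs an $(\eps,\delta)$-stationary point with probability
at least $1/2$ on every instance.
\end{definition}

\section{Smoothed Gauss--Newton Steps for Convex-Composite Minimization}

Following \cite{Nesterov,DP}, we smooth $h$. We then solve each regularized
Gauss--Newton subproblem to a fixed relative accuracy, in the spirit of
\cite{BE,Burke}. Set
\[
  \mu:=\frac{\eps\delta}{L_h^2},\qquad f_\mu:=h_\mu\circ c+g,\qquad
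  J:=\Bigl\lceil\frac{3K}{\sqrt{\ell\eps\delta}}\Bigr\rceil .
\]

\begin{algorithm}[H]
\caption{Smoothed Gauss--Newton}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Let $F_k(d):=\Delta f_\mu(x^k;d)+\frac\ell2\norm d^2$, with smooth part
$h_\mu(c(x^k)+\nabla c(x^k)d)$.
\State Obtain $d^k$ by $J$ iterations of FISTA on $F_k$ from the origin.
\If{$F_k(d^k)>-\eps^2/(16\ell)$} \Return $x^k$ \EndIf
\State $x^{k+1}\gets x^k+d^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The method uses $h$ and $g$ only through their values and proximal maps.

\begin{theorem}\label{thm:upper}
Let A1--A3 hold, and suppose $\eps^2/\ell\le\eps\delta\le\min\{D,K^2/\ell\}$. Then
Algorithm \ref{alg} returns an $(\eps,\delta)$-stationary point of $f$ within
$25\ell D/\eps^2$ iterations and $225\,\Lambda(\eps,\delta)$ calls.
\end{theorem}

\begin{proof}
Let $d^*$ minimize $F_k$, with value $F_k^*\le F_k(0)=0$. Strong convexity gives
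$\norm{d^*}^2\le2|F_k^*|/\ell$. The gradient of the smooth part has Lipschitz
constant $L_c^2/\mu=K^2/(\eps\delta)$. By \eqref{eq:fista} and the choice of $J$,
\[
  F_k(d^k)\le\tfrac12F_k^* .
\]
Suppose $x^k$ is not $(\eps,\delta)$-stationary. By \eqref{eq:moreau}, some $d$
with $\norm d\le\delta$ has $\Delta f_\mu(x^k;d)\le-\eps\delta/2$. Taking
$t=\eps/(2\ell\delta)\le1$ gives
\[
  F_k^*\le F_k(td)\le-\frac{t\eps\delta}2+\frac{\ell t^2\delta^2}2=-\frac{\eps^2}{8\ell}.
\]
Thus the algorithm does not stop at $x^k$.

By A1 and A2, $f_\mu(x^k+d)-f_\mu(x^k)\le F_k(d)$ for all $d$. So every iteration
that does not stop lowers $f_\mu$ by at least $\eps^2/(16\ell)$. Also
$f_\mu(x^0)-\inf f_\mu\le D+\eps\delta/2\le3D/2$. There are therefore at most
$1+24\ell D/\eps^2\le25\ell D/\eps^2$ iterations. Each needs two calls per FISTA
step and one to evaluate $F_k(d^k)$, and $2J+1\le9K/\sqrt{\ell\eps\delta}$.
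\end{proof}

\section{Chains under Tension}

This section constructs the nonlinear part of the hard instances, in units where
$\eps$ and $\ell$ are of order one. Fix once and for all a nondecreasing
$C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on
$[2,\infty)$, and $\Psi'\le2$. Let $\psi(t):=\Psi(|t|)$, and let $\omega$ and
$\Phi$ be the odd functions with
\[
  \omega'(t)=\Psi(|t|-1),\qquad \Phi'(t)=1-\Psi(|t|-2).
\]
Thus $\omega=0$ on $[-2,2]$ and $\omega'(t)=1$ for $|t|\ge3$. Likewise $\Phi'=1$
on $[-3,3]$, $\Phi'(t)=0$ for $|t|\ge4$, and $|\Phi|\le4$. In particular,
\begin{equation}\label{eq:cover}
  \Phi'(t)+\omega'(t)\ge1\qquad\text{for all }t .
\end{equation}
We use the following variant of the coupling in \cite{CDHS}:
\[
  \Gamma(b,a):=\psi(b)\bigl(4\sgn b+\Phi(a)\bigr).
\]
It is $C^\infty$ with bounded derivatives, $|\Gamma|\le8$, and $\Gamma(b,a)=0$ when
$|b|\le1$. Moreover,
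\begin{equation}\label{eq:Gamma}
  \partial_a\Gamma=\psi(b)\Phi'(a)\in[0,1],\qquad
  \partial_b\Gamma=\Psi'(|b|)\bigl(4+\Phi(a)\sgn b\bigr)\in[0,16].
\end{equation}

Fix an integer $\kappa\ge1$. We consider $C^\infty$ functions $V(\xi)$ whose
variables are ordered and grouped into links and gates. A \emph{link} is a pair of
consecutive variables $(a_r,b_r)$, and a \emph{gate} is a single variable $z$. The
\emph{force} on a link is $\partial_{a_r}V+\partial_{b_r}V$, and the force on a
gate is $\partial_zV$. We write $a=(a_r)$ and $b=(b_r)$.

\begin{definition}
Let $\chi(\xi)$, the \emph{exit}, be the last variable multiplied by a constant in
$(0,1]$. Let $C\ge1$ and $1\le G\le T$. Then $V$ is a \emph{chain of size
$(T,G,C)$} if it has $T$ links and the following hold at every $\xi$.
\begin{enumerate}[label=(C\arabic*)]
\item If $b_r$ and all later variables lie in $[-1,1]$, then setting them to zero
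does not change $V$.
\item If $\norm{a-b}\le3\sqrt\kappa$ and $|\chi(\xi)|<2$, then some force is at
least $1/2$.
\item $\norm{\nabla_{(a,b)}V}\le17\sqrt\kappa$.
\item $|V|\le CT$, $\ |\ip{\nabla V}{\xi}|\le CT$, $\ \norm{\nabla V}\le CG$, and
$\norm{\nabla^2V}\le C$.
\end{enumerate}
\end{definition}

Conditions (C2) and (C3) address the two obstacles described in the introduction.
The first tolerates slack of order $\sqrt\kappa$ in the links. The second bounds
the total tension independently of $T$.

\begin{lemma}\label{lem:base}
Set $b_0:=2$ and
$\bar\omega:=\kappa^{-1}\sum_{r=1}^\kappa(\omega(a_r)-\omega(b_r))$. Then
\[
  V(a_1,b_1,\dots,a_\kappa,b_\kappa):=\sum_{r=1}^\kappa\Gamma(b_{r-1},a_r)+\kappa\,\Phi(\bar\omega),
\]
with exit $b_\kappa$, is a chain of size $(\kappa,\sqrt\kappa,C)$ for an absolute
constant $C$.
\end{lemma}

\begin{proof}
Condition (C1) holds because $\Gamma(t,\cdot)$ and $\omega(t)$ vanish for
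$|t|\le1$.

Under the hypotheses of (C2), $|\bar\omega|\le\norm{a-b}/\sqrt\kappa\le3$, so
$\Phi'(\bar\omega)=1$. Let $r\ge1$ be the first index with $|b_r|<2$. Then
$\psi(b_{r-1})=1$ and $\omega'(b_r)=0$. By \eqref{eq:Gamma} and \eqref{eq:cover},
the force on link $r$ is at least $\Phi'(a_r)+\omega'(a_r)\ge1$.

Condition (C3), and the gradient bound in (C4), follow from
$0\le\partial_{a_r}V\le2$ and $-1\le\partial_{b_r}V\le16$. Clearly
$|V|\le12\kappa$. By \eqref{eq:Gamma}, $a\,\partial_a\Gamma$ and
$b\,\partial_b\Gamma$ are bounded. Since $|t\omega'(t)-\omega(t)|\le3$, the last
term of $V$ contributes at most
$\Phi'(\bar\omega)(\kappa|\bar\omega|+6\kappa)\le10\kappa$ to
$|\ip{\nabla V}\xi|$. Finally, the terms $\Gamma(b_{r-1},a_r)$ involve disjoint
variables, while $\norm{\nabla\bar\omega}^2\le2/\kappa$ and
$\norm{\nabla^2\bar\omega}\le2/\kappa$. Hence $\norm{\nabla^2V}=O(1)$.
\end{proof}

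To lengthen a chain without increasing the tension, we join copies of it by
weights that select the current copy. Smooth indicators of progress are used for
a different purpose in \cite{Arjevani}.

\begin{lemma}\label{lem:weights}
Let $H>0$ and $z\in\R^S$. Set $p_0:=1$ and, for $1\le s\le S$,
\[
  p_s:=\psi(z_s/H),\qquad \theta_s(z):=p_{s-1}\prod_{t=s}^S(1-p_t).
\]
Then $\theta_s\ge0$ and $\sum_s\theta_s\le1$. For constants $\alpha_s\in[-1,1]$,
the function $P:=\sum_s\alpha_s\theta_s$ satisfies
\[
  |\partial_{z_s}P|\le4/H,\qquad\norm{\nabla P}=O(H^{-1}),\qquad\norm{\nabla^2P}=O(H^{-2}),
\]
uniformly in $S$.
\end{lemma}

\begin{proof}
Toss independent coins numbered $0,\dots,S$, where coin $s$ shows heads with
probability $p_s$. Then $\theta_s$ is the probability that the last head is coin
$s-1$, which proves the first claim. Also $P$ is the expectation of
$\alpha_{j+1}$, where $j$ is the last head and $\alpha_{S+1}:=0$.

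As a polynomial in $p_1,\dots,p_S$, the function $P$ is affine in each variable.
Coin $s$ matters only if all later coins show tails. Hence
$\partial P/\partial p_s=\beta_s\pi_s$, where $\pi_s:=\prod_{t>s}(1-p_t)$,
$|\beta_s|\le2$, and $\beta_s$ depends only on $p_1,\dots,p_{s-1}$. This gives the
bound on $\partial_{z_s}P$. For $s<t$ it also gives
$|\partial^2P/\partial p_s\partial p_t|\le2\pi_{st}$, where $\pi_{st}$ is the
product $\pi_s$ with the factor $1-p_t$ omitted.

Now $p_s\pi_s$ is the probability that the last head is $s$, and $p_sp_t\pi_{st}$
is the probability that the last two heads are $s$ and $t$. Thus
\[
  \sum_sp_s\pi_s^2\le1,\qquad\sum_{s<t}p_sp_t\pi_{st}^2\le1 .
\]
Since $\psi\ge0$, Taylor's theorem gives $(\psi')^2\le2\norm{\psi''}_\infty\psi$.
By the chain rule, $\norm{\nabla P}^2=O(H^{-2})$, and the squares of the
off-diagonal entries of $\nabla^2P$ sum to $O(H^{-4})$. Each diagonal entry is
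$O(H^{-2})$.
\end{proof}

\begin{lemma}\label{lem:concat}
Let $V$ be a chain of size $(T,G,C)$, and let $S\ge1$ be an integer. There is a
chain of size $(ST,\max\{G,\sqrt S\},C')$, where $C'$ depends only on $C$. Its
variables consist of $S$ copies of those of $V$ and $S$ new gates.
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on $C$. Order the variables as
$\xi^1,z_1,\dots,\xi^S,z_S$. Set $B:=CT+8$ and $H:=8B$, and define
\[
  U_s:=V(\xi^s)+\Gamma(\chi(\xi^s),z_s),\qquad
  V^+:=\sum_{s=1}^S\theta_s(z)U_s+\sum_{s=1}^SH\,\Phi\bigl(\omega(z_s)/H\bigr).
\]
The exit is $z_S/H$. Denote the last sum by $Z$. Then $0\le\partial_{z_s}Z\le1$,
and $\partial_{z_s}Z=\omega'(z_s)$ when $|z_s|\le2H$. Since $|U_t|\le B$, Lemma
\ref{lem:weights} gives
\begin{equation}\label{eq:back}
  \Bigl|\sum_tU_t\,\partial_{z_s}\theta_t\Bigr|\le\frac{4B}H=\frac12 .
\end{equation}

(C1). Let $b_r$ belong to copy $s$, and suppose that it and all later variables
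lie in $[-1,1]$. Then $p_t=\omega(z_t)=0$ for $t\ge s$. So $\theta_t=0$ for $t>s$,
while $Z$ and the other weights are determined by $z_1,\dots,z_{s-1}$. Moreover
$|\chi(\xi^s)|\le1$, so $U_s=V(\xi^s)$. Now apply (C1) for $V$.

(C2). Suppose $\norm{a-b}\le3\sqrt\kappa$ and $|z_S|<2H$. If $H\le|z_s|\le2H$ for
some $s$, then $\partial_{z_s}Z=1$. By \eqref{eq:Gamma} and \eqref{eq:back}, the
force on $z_s$ is at least $1/2$.

Otherwise each $p_t$ is locally constant and equal to $0$ or $1$, with $p_S=0$.
Let $s-1$ be the last index for which it equals $1$. Then $|z_s|<H$, and
$V^+=U_s+Z$ near the given point. If $|\chi(\xi^s)|\ge2$, the force on $z_s$ is
$\Phi'(z_s)+\omega'(z_s)\ge1$. If $|\chi(\xi^s)|<2$, then (C2) for $V$ gives a
force of at least $1/2$ in copy $s$. By \eqref{eq:Gamma}, the term $\Gamma$ in
$U_s$ can only increase that force.

(C3). The term $\Gamma$ in $U_s$ affects the link variables only if the last
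variable of $V$ belongs to a link. Suppose first that this is not so. Then (C3)
for $V$ and $\sum_s\theta_s^2\le1$ give (C3) for $V^+$. In the remaining case we
use the same argument with the bound
\begin{equation}\label{eq:U}
  \norm{\nabla_{(a,b)}U_s}\le17\sqrt\kappa .
\end{equation}
We therefore include \eqref{eq:U} in the meaning of (C3) for a chain that ends
with a link. It holds for the chain of Lemma \ref{lem:base}, because the bounds
$0\le\partial_{a_r}U_s\le2$ and $-1\le\partial_{b_r}U_s\le16$ remain valid for all
$r\le\kappa$. No other such chain occurs, since $V^+$ ends with a gate.

(C4). We have $|V^+|\le B+4SH=O(ST)$, and
\[
  \nabla V^+=\sum_s\theta_s\nabla U_s+\sum_sU_s\nabla\theta_s+\nabla Z .
\]
By Lemma \ref{lem:weights}, the three terms have norms $O(G)$, $O(1)$, and at most
$\sqrt S$. The inner product of the first term with the vector of variables is
$O(T)$. The sum of the other two has only $z_s$-components. These are at most
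$3/2$ in modulus and vanish when $|z_s|>4H+3$, so they contribute $O(ST)$.
Finally,
\[
  \nabla^2V^+=\sum_s\theta_s\nabla^2U_s
  +\sum_s\bigl(\nabla\theta_s\nabla U_s^\top+\nabla U_s\nabla\theta_s^\top\bigr)
  +\sum_sU_s\nabla^2\theta_s+\nabla^2Z .
\]
The first term is $O(1)$, and so is the last, which is diagonal. The third is
$O(B/H^2)$ by Lemma \ref{lem:weights}. For a unit vector $v$, the numbers
$\ip{\nabla U_s}v$ are $O(G)$, so the same lemma gives
$\norm{\sum_s\ip{\nabla U_s}v\nabla\theta_s}=O(G/H)$. Since $G\le T\le H$, the
second term is $O(1)$ as well.
\end{proof}

Applying Lemma \ref{lem:concat} twice to the chain of Lemma \ref{lem:base} gives
the function we need. Using two levels keeps its full gradient small.

\begin{corollary}\label{cor:chain}
There is an absolute constant $C_0\ge1$ such that, for all positive integers
$\kappa$ and $S$, there is a chain of size
$(T,\max\{\sqrt\kappa,\sqrt S\},C_0)$ with $T=S^2\kappa$ and at most $2T$ gates.
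\end{corollary}

\section{Lower Bounds for Convex-Composite Minimization}

The hard instances have the form
\begin{equation}\label{eq:form}
  f(x)=\varphi(x)+\norm{Ax},\qquad
  \Delta f(x;d)=\ip{\nabla\varphi(x)}d+\norm{A(x+d)}-\norm{Ax}.
\end{equation}
This is \eqref{P} with $h(s,y)=s+\norm y$, $c(x)=(\varphi(x),Ax)$, and $g=0$. An
\emph{extended call} submits $(x,v,w)$ and receives $\varphi(x)$,
$\nabla\varphi(x)$, $Ax$, $Av$, and $A^\top w$. One extended call suffices to
answer an ordinary call.

Fix positive integers $\kappa$, $S$, and $N$, and let $V$ and $T$ be as in
Corollary \ref{cor:chain}. Set
\[
  R:=40C_0T,\qquad M:=12TN^2,\qquad\tau:=\frac1{16RM},\qquad\nu:=M+\lceil4M^2/\tau^2\rceil .
\]
Give each link and each gate its own standard basis vector of $\R^\nu$, called
its \emph{label}. Write $x=(x_1,\dots,x_{3N})$ with $x_j\in\R^\nu$, and let
$Q_1,\dots,Q_{3N}$ be orthogonal $\nu\times\nu$ matrices. For link $r$ with label
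$u_r$, and for a gate $z$ with label $u$, put
\[
  a_r:=\frac1{\sqrt N}\sum_{j=1}^N\ip{Q_ju_r}{x_j},\qquad
  b_r:=\frac1{\sqrt N}\sum_{j=2N+1}^{3N}\ip{Q_ju_r}{x_j},\qquad
  z:=\frac1{\sqrt{3N}}\sum_{j=1}^{3N}\ip{Q_ju}{x_j}.
\]
These formulas define $\xi=Wx$, where $W$ has orthonormal rows. Define
\begin{align}
  (Ax)_j&:=20N\sqrt\kappa\,\bigl(x_j-Q_jQ_{j-1}^\top x_{j-1}\bigr),\qquad 2\le j\le3N,\label{eq:A}\\
  \varphi(x)&:=-\Bigl(1-\Psi\Bigl(\frac{\norm x}{2R}\Bigr)\Bigr)V(Wx)+\int_0^{\norm x}\Psi(t/R)\,dt.\label{eq:phi}
\end{align}

In the variables $Q_j^\top x_j$, the matrix $A^\top A$ is $400N^2\kappa$ times the
Laplacian of a path with $3N$ nodes. That Laplacian has eigenvalues
$4\sin^2(\pi i/(6N))$ for $0\le i<3N$, and $\sin(\pi/(6N))\ge1/(2N)$. Hence
$\ker A=\{(Q_jy)_j: y\in\R^\nu\}$, and
\begin{equation}\label{eq:Abounds}
  \norm A\le40N\sqrt\kappa,\qquad\norm{Ax}\ge20\sqrt\kappa\,\norm{x^\perp},
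\end{equation}
where $x^\perp$ is the component of $x$ orthogonal to $\ker A$.

The function $\varphi$ is $C^\infty$. The cutoff in \eqref{eq:phi} has gradient
$O(R^{-1})$ and Hessian $O(R^{-2})$. The integral is nonnegative, with gradient of
norm at most $1$ and Hessian $O(R^{-1})$. By (C4), there is therefore an absolute
constant $C_1\ge1$ with
\begin{equation}\label{eq:phibounds}
  f(0)-\inf f\le C_1T,\qquad\norm{\nabla\varphi}\le C_1(\sqrt\kappa+\sqrt S),\qquad\norm{\nabla^2\varphi}\le C_1 .
\end{equation}

We first locate the approximately stationary points.

\begin{lemma}\label{lem:locate}
Let $f$ be given by \eqref{eq:form}--\eqref{eq:phi}. If $x$ is
$(1/20,\kappa)$-stationary, then $\norm x<2R$ and the last entry of $Wx$ has
modulus at least $2$.
\end{lemma}

\begin{proof}
By hypothesis, $\Delta f(x;d)\ge-\kappa/20$ whenever $\norm d\le\kappa$. We test
this with three directions. Write $\xi=Wx$.

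Suppose first that $\norm x>R$, and take $d=-\kappa x/\norm x$. Since
$R\ge\kappa$, we have $\norm{A(x+d)}\le\norm{Ax}$. Using (C4),
\[
  \frac1{20}\ge\Bigl\langle\nabla\varphi(x),\frac x{\norm x}\Bigr\rangle
  \ge\Psi\Bigl(\frac{\norm x}R\Bigr)-\frac{|V(\xi)|}R-\frac{|\ip{\nabla V(\xi)}\xi|}{\norm x}
  \ge\Psi\Bigl(\frac{\norm x}R\Bigr)-\frac1{20}.
\]
Thus $\Psi(\norm x/R)\le1/10$, and this also holds if $\norm x\le R$. It follows
that $\norm x<2R$ and
\begin{equation}\label{eq:grad}
  \norm{\nabla\varphi(x)+W^\top\nabla V(\xi)}\le1/10 .
\end{equation}

The rows of $W$ that define gates lie in $\ker A$. So (C3) and \eqref{eq:grad} give
$|\ip{\nabla\varphi(x)}{x^\perp}|\le18\sqrt\kappa\,\norm{x^\perp}$. If
$x^\perp\ne0$, take $d=-tx^\perp$ with $t=\min\{1,\kappa/\norm{x^\perp}\}$. Then
$A(x+d)=(1-t)Ax$, and \eqref{eq:Abounds} yields
\[
  -\kappa/20\le\Delta f(x;d)\le-2\sqrt\kappa\,\min\{\norm{x^\perp},\kappa\}.
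\]
Therefore $\norm{x^\perp}\le\sqrt\kappa/40$. Since $a=b$ on $\ker A$, we obtain
$\norm{a-b}\le\sqrt2\,\norm{x^\perp}\le3\sqrt\kappa$.

Finally, suppose that the last entry of $\xi$ has modulus less than $2$. By (C2),
some link or gate has force at least $1/2$. Let $u$ be its label, and take
$d=\kappa(3N)^{-1/2}(Q_ju)_j$, a vector of norm $\kappa$ in $\ker A$. This step
raises the gate by $\kappa$, or both variables of the link by $\kappa/\sqrt3$, and
changes no other variable. By \eqref{eq:grad},
\[
  \Delta f(x;d)\le-\kappa\Bigl(\frac1{2\sqrt3}-\frac1{10}\Bigr)<-\frac\kappa{20},
\]
which is a contradiction.
\end{proof}

Next we show that crossing each link costs $N$ calls. Random rotations are a
standard tool for this purpose \cite{WS,CDHS}, but the usual argument needs the
answers to be independent of all undiscovered directions. This fails for the
linear map $A$. We account for the extra information with auxiliary vectors, an
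idea related to the block Krylov reduction in \cite{Chewi}.

\begin{lemma}\label{lem:info}
For every randomized algorithm that makes fewer than $TN$ extended calls, there
are $Q_1,\dots,Q_{3N}$ such that, with probability at least $3/4$, its output is
at distance at least $1$ from every $(1/20,\kappa)$-stationary point of $f$.
\end{lemma}

\begin{proof}
Let the $Q_j$ be independent and Haar distributed. By Fubini's theorem, it is
enough to fix the seed and prove the probability bound with respect to the $Q_j$.
After adding calls, we may assume that there are exactly $TN$ of them and that the
last is made at the output.

We use a standard consequence of the invariance of Haar measure. Suppose products
$Q_je$ or $Q_j^\top q$ are exposed one at a time, each chosen as a function of the
earlier outcomes. Given the outcomes, the $Q_j$ remain independent, and each is
uniform among the orthogonal matrices consistent with them.

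\emph{A simulation.} Let $\varphi_r$ be defined by \eqref{eq:phi} with $b_r$ and
all later variables replaced by zero. We maintain lists $\cE_1,\dots,\cE_{3N}$ of
unit vectors in $\R^\nu$, initially empty. Whenever $e$ is added to $\cE_j$, the
product $Q_je$ is exposed.

Divide the calls into $T$ phases of $N$ calls each. At the start of phase $r$,
complete every list so that it contains the labels of all links and gates before
link $r$. Also add $u_r$ to $\cE_1,\dots,\cE_N$. The exposed products then
determine $\varphi_r$. The $t$th call $(x,v,w)$ of the phase is handled as
follows.
\begin{enumerate}[label=(\roman*)]
\item Treat the blocks $x_j$, $v_j$, and $w_j$ one at a time, for all $j$. Choose,
by a fixed measurable rule, a unit vector $q$ orthogonal to $Q_j\spn\cE_j$ such
that the block lies in $Q_j\spn\cE_j+\R q$. Expose the \emph{auxiliary vector}
$e:=Q_j^\top q$, and add it to all lists.
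\item Add $u_r$ to $\cE_{N+t}$.
\item Answer with $\varphi_r(x)$, $\nabla\varphi_r(x)$, $Ax$, $Av$, and $A^\top w$.
\end{enumerate}
After (i), each block with index $j$ equals $Q_jy$ for a known $y\in\spn\cE_j$.
The lists decrease with $j$, and they differ only in whether they contain $u_r$.
So after (ii), $y$ lies in the spans of both $\cE_{j-1}$ and $\cE_{j+1}$, whenever
these lists exist. Hence $Q_{j\pm1}y$ is known. By \eqref{eq:A}, the answer in
(iii) is a function of the exposed products, and so is the next call.

\emph{Near orthogonality.} There are at most $3T$ labels and $9TN^2$ auxiliary
vectors, so at most $M$ vectors in all. Given the past, a new auxiliary vector $e$
is uniform on the unit sphere of $\cE_j^\perp$, a space of dimension at least
$\nu-M$. If $e'$ is any label or any earlier auxiliary vector, it follows that
$\mathbb E\ip e{e'}^2\le1/(\nu-M)$. By Markov's inequality and a union bound, with
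probability at least
\[
  1-\frac{M^2}{\tau^2(\nu-M)}\ge\frac34,
\]
any two of these vectors have inner product at most $\tau$ in modulus. Assume from
now on that this event occurs.

The Gram matrix of these vectors then has eigenvalues at least $1-M\tau\ge1/2$.
Consequently, for $y\in\spn\cE_j$ and a label $u\notin\cE_j$,
\[
  |\ip uy|\le\tau\sqrt{2M}\,\norm y\le\frac{\norm y}{8R}.
\]
During phase $r$, the label $u_r$ is absent from $\cE_j$ for $j>2N$, and later
labels are absent from all lists. By the Cauchy--Schwarz inequality, at every
point $x$ submitted in that phase,
\begin{equation}\label{eq:small}
  b_r\text{ and all later entries of }Wx\text{ have modulus at most }\norm x/(8R).
\end{equation}

\emph{Conclusion.} If $\norm x<8R$, then \eqref{eq:small} and (C1) show that
$\varphi=\varphi_r$ near $x$. If $\norm x>4R$, the same is true because the cutoff
vanishes near $x$. All simulated answers are therefore correct, and by induction
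the simulation coincides with the true run. Apply \eqref{eq:small} to the last
call. The output $\bar x$ either has $\norm{\bar x}\ge8R$, or the last entry of
$W\bar x$ has modulus less than $1$. Since $R\ge1$ and the rows of $W$ are unit
vectors, Lemma \ref{lem:locate} completes the proof.
\end{proof}

Rescaling now gives a lower bound for the problems \eqref{eq:form}.

\begin{theorem}\label{thm:core}
There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Let
$\ell,K,D,\eps,\delta$ be positive numbers with
\[
  \frac{\eps^2}\ell\le\eps\delta\le\gamma_0\min\Bigl\{D,\frac{K^4}{\ell^2D}\Bigr\}.
\]
For every randomized algorithm that makes at most $\gamma_0\Lambda(\eps,\delta)$
extended calls, there is a problem \eqref{eq:form} with $\varphi\in C^\infty$ and
\[
  \norm{\nabla^2\varphi}\le\ell,\qquad\norm{\nabla\varphi}\le K,\qquad\norm A\le K,\qquad f(0)-\inf f\le D,
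\]
on which, with probability at least $3/4$, the output is farther than $\eps/\ell$
from every $(\eps,\delta)$-stationary point.
\end{theorem}

\begin{proof}
The minimum of two positive numbers is at most their geometric mean, so
$\ell\eps\delta\le\gamma_0K^2$. Choose
\[
  \kappa:=\Bigl\lceil\frac{\ell\delta}\eps\Bigr\rceil,\qquad
  S:=\Bigl\lfloor\Bigl(\frac D{800C_1^2\eps\delta}\Bigr)^{1/2}\Bigr\rfloor,\qquad
  N:=\Bigl\lfloor\frac K{1200\sqrt{\ell\eps\delta}}\Bigr\rfloor,\qquad
  \sigma:=\frac{20C_1\eps}\ell .
\]
Then $\kappa\le2\ell\delta/\eps$, and $S,N\ge1$ if $\gamma_0$ is small. With
$\varphi$ and $A$ from \eqref{eq:A}--\eqref{eq:phi}, the hard problem is
\[
  \hat f(x):=20\eps\sigma f(x/\sigma)=\hat\varphi(x)+\norm{\hat Ax},\qquad
  \hat\varphi(x):=20\eps\sigma\varphi(x/\sigma),\qquad\hat A:=20\eps A .
\]
By \eqref{eq:Abounds} and \eqref{eq:phibounds}, we have
$\norm{\nabla^2\hat\varphi}\le20\eps C_1/\sigma=\ell$ and
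\[
  \norm{\hat A}\le800N\sqrt{2\ell\eps\delta}\le K,\qquad
  \hat f(0)-\inf\hat f\le20\eps\sigma C_1S^2\kappa\le800C_1^2S^2\eps\delta\le D .
\]
Since $\eps^2\le\ell\eps\delta$, we also have
$\eps^4S^2\le\ell^2D\eps\delta\le\gamma_0K^4$. For small $\gamma_0$, therefore,
\[
  \norm{\nabla\hat\varphi}\le20C_1\eps(\sqrt\kappa+\sqrt S)
  \le20C_1\bigl(\sqrt{2\gamma_0}+\gamma_0^{1/4}\bigr)K\le K .
\]
Again for small $\gamma_0$,
\[
  TN=S^2\kappa N\ge\frac D{3200C_1^2\eps\delta}\cdot\frac{\ell\delta}\eps\cdot\frac K{2400\sqrt{\ell\eps\delta}}
  >\gamma_0\Lambda(\eps,\delta).
\]

Let $x$ be $(\eps,\delta)$-stationary for $\hat f$. As $\kappa\sigma\ge\delta$,
Lemma \ref{lem:measure}(a) shows that $x$ is $(\eps,\kappa\sigma)$-stationary.
Equivalently, $x/\sigma$ is $(1/20,\kappa)$-stationary for $f$. Extended calls for
$f$ and $\hat f$ determine each other by a known rescaling. The result now follows
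from Lemma \ref{lem:info}, because $\sigma>\eps/\ell$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following holds for the
class of instances satisfying A1--A3, with $\ell=L_hL_{\nabla c}$ and $K=L_hL_c$.
If
\[
  \frac{\eps^2}\ell\le\eps\delta\le\gamma\min\Bigl\{D,\frac{K^4}{\ell^2D}\Bigr\},
\]
then
\[
  \gamma\,\frac{K\sqrt\ell\,D}{\eps^{5/2}\delta^{1/2}}\ \le\ \cN(\eps,\delta)\ \le\ 
  225\,\frac{K\sqrt\ell\,D}{\eps^{5/2}\delta^{1/2}} .
\]
The lower bound already holds for $g=0$, $h(s,y)=\frac12L_h(s+\norm y)$, and maps
$c$ of class $C^\infty$ with only one nonlinear component.
\end{theorem}

\begin{proof}
Take $\gamma=\gamma_0/128$. The hypothesis implies
$\eps\delta\le\min\{D,K^2/\ell\}$, so the upper bound follows from Theorem
\ref{thm:upper}.

For the lower bound, apply Theorem \ref{thm:core} with
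$(\ell/2,K/4,D,\eps,2\delta)$ in place of $(\ell,K,D,\eps,\delta)$. Its hypothesis
holds by the choice of $\gamma$, and the substitution divides $\Lambda$ by $8$.
Take $x^0=0$, take $g$ and $h$ as stated, and let
\[
  c(x):=\frac2{L_h}\bigl(\varphi(x),Ax\bigr).
\]
Then $f$ and $\Delta f$ are given by \eqref{eq:form}, and $h$ is $L_h$-Lipschitz.
The Jacobian of $c$ has Lipschitz constant $\ell/L_h=L_{\nabla c}$ and norm at
most $(2/L_h)\sqrt2K/4\le L_c$. So A1--A3 hold. Every $(\eps,\delta)$-stationary
point is $(\eps,2\delta)$-stationary. Hence any algorithm that makes at most
$\gamma\Lambda(\eps,\delta)$ calls fails with probability at least $3/4$ on some
instance.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:info} shows that $\varphi=\varphi_r$ on a neighborhood
of each submitted point. The lower bound is therefore unchanged if a call also
returns all derivatives of $c$ of order two and higher.
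\end{remark}

\begin{remark}
The hard instances have dimension polynomial in $\Lambda(\eps,\delta)$. Theorem
\ref{thm:main} does not exclude better bounds in a fixed dimension or for other
particular choices of $h$. Nor does it address the non-Euclidean trust regions
allowed in \cite{BE}.
\end{remark}

The two standard measures of stationarity are special cases.

\begin{corollary}
Consider the instances satisfying A1--A3, and let $\eps$ be sufficiently small in
terms of $\ell$, $K$, and $D$. For randomized algorithms with success probability
at least $1/2$, the optimal worst-case number of calls is
\begin{enumerate}[label=(\alph*)]
\item $\Theta(K\sqrt\ell\,D\,\eps^{-5/2})$ for finding $x$ with $|\DC1f(x)|\le\eps$;
\item $\Theta(K\ell D\,\eps^{-3})$ for finding $x$ with $\norm{\cG(x)}\le\eps$.
\end{enumerate}
The deterministic Algorithm \ref{alg} attains both orders.
\end{corollary}

\begin{proof}
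Part (a) is Theorem \ref{thm:main} with $\delta=1$. The upper bound in (b) follows
from Theorem \ref{thm:upper} with $\delta=\eps/\ell$ and Lemma
\ref{lem:measure}(c).

For the lower bound in (b), use the instances in the proof of Theorem
\ref{thm:main} for the pair $(2\eps,2\eps/\ell)$. Suppose
$\norm{\cG(x)}\le\eps$, and set $x^+:=x+d(x)$, so that
$\norm{x^+-x}\le\eps/\ell$. By \eqref{eq:form}, the optimality condition for
$d(x)$ gives
\[
  \nabla\varphi(x^+)-\nabla\varphi(x)-\ell\,d(x)\in\partial f(x^+).
\]
This vector has norm at most $2\eps$. By Lemma \ref{lem:measure}(b), $x^+$ is
$(2\eps,\delta)$-stationary for every $\delta$. Now let an algorithm make at most
$\gamma\Lambda(2\eps,2\eps/\ell)$ calls. By Theorem \ref{thm:core}, on some
instance its output lies within $\eps/\ell$ of such a point with probability at
most $1/4$.
\end{proof}

\end{document}
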